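# The Interior Problem of SPECT with Non-Uniform Attenuation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a source $f$ from its attenuated Radon transform on the lines through a small region of interest, for a known non-uniform attenuation $a$. For uniform attenuation this requires prior information, and knowing $f$ on a subregion is enough. We show that neither statement holds for general attenuation. If $a$ is a generic smooth function, or is rough on part of the region, the truncated data determine $f$ in the whole plane with no prior information. If $a$ is uniformly rough, the recovery is Hölder stable, even in an arbitrarily narrow beam viewed from both ends. In the other direction, we construct smooth positive attenuations for which a known subregion does not give uniqueness. For bounded $a$, such a failure is possible only if $a$ is real analytic in the known subregion, away from a locally finite set of straight lines.

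## I. Mathematical setting and application background

The attenuated Radon transform is the basic model of single photon emission computed tomography (SPECT). Its inversion from complete data is well understood [1, 4, 12, 14]. In practice the camera is often narrower than the body, and one needs to know what truncated projections determine.

Throughout, $a$ and $f$ are real, bounded, measurable functions on $\mathbb R^2$ that vanish outside a disc $B$ of radius $R$. Put $\omega=(\cos\theta,\sin\theta)$, $\omega^\perp=(-\sin\theta,\cos\theta)$ and $X=\omega\cdot\nabla$. The photon flux
$$u(x,\theta)=\int_{-\infty}^0\exp\Big(-\int_t^0a(x+s\omega)\,ds\Big)f(x+t\omega)\,dt\tag{1.1}$$
solves $(X+a)u=f$, and the measured quantity is
$$R_af(p,\theta)=\lim_{t\to+\infty}u(p\omega^\perp+t\omega,\theta).\tag{1.2}$$
The pair $(p,\theta)$ labels an oriented line, whose reverse is $(-p,\theta+\pi)$. We call a set $\Lambda$ of oriented lines *two-sided* if it is open and invariant under reversal. For an open set $V$, let $\Lambda_V$ be the two-sided set of lines meeting $V$. The *interior problem* is to recover $f$ from $R_af$ on $\Lambda_V$.

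We briefly review earlier work. For $a=0$ the interior problem has a large null space [11]. Uniqueness is restored if $f$ is known on an open subset of $V$ [9, 10, 20], although the inversion is severely ill-posed [2]. For constant $a$, differentiated backprojection leads to the cosh-weighted finite Hilbert transform, which You analysed in [21], the starting point of this paper. That reduction underlies the results for truncated data in [13] and the known-subregion theorem in [22]; see also the survey [19]. Real analytic attenuation falls under the theory of Boman and Quinto [3]. For other attenuations neither tool is available. Data on a boundary arc are treated in [6], but we know of no uniqueness theorem for the interior problem.

Our results are of two kinds. In Section III we remove the need for prior information. Theorem 1 gives uniqueness when $a$ is rough on a part of $V$, Theorem 2 gives Hölder stability for uniformly rough $a$, and Theorem 3 gives uniqueness for generic smooth $a$. In Section IV we return to the known subregion. Theorem 4 and Corollary 1 show that it suffices for every bounded attenuation outside a very special class, and in particular whenever it straddles a curved tissue boundary. Theorem 5 shows that exceptions do occur.

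Several ideas are borrowed. The holomorphic integrating factor of Lemma 1 comes from [1, 4, 12, 14]. Stefanov [17] used opposite views as two independent equations in the identification problem, and Holman, Monard and Stefanov [8] used them to separate singularities at conjugate points. Holomorphy in the direction variable is central to the recent local injectivity theorems of Paternain [15] and Stefanov [18] for the unattenuated geodesic transform. Lemma 2 is a quantitative planar counterpart of [15, Theorem A]. It allows bounded attenuation and a source that is arbitrary along the line.

## II. Angular Analyticity of the Flux on Measured Lines

We allow complex $\theta$ and put $\lambda=e^{i\theta}$. For $\operatorname{Im}\theta>0$ define
$$T_\theta H(x)=\frac1{2\pi i}\int_B\frac{H(y)}{(x-y)\cdot\omega^\perp}\,dy .$$

**Lemma 1.** *The operators $T_\theta$ are uniformly bounded on $L^2(B)$. They are holomorphic in $|\lambda|<1$, vanish at $\lambda=0$, and extend strongly continuously to $|\lambda|\le1$. They satisfy $XT_\theta H=H$, and for real $\theta$*
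$$\int_{-\infty}^0H(x+t\omega)\,dt=T_\theta H(x)+\frac1{2\pi i}\int_B\frac{H(y)\,dy}{y\cdot\omega^\perp-x\cdot\omega^\perp-i0}.\tag{2.1}$$
*The function $h=T_\theta a$ satisfies $|\operatorname{Re}h|\le R\|a\|_\infty$.*

**Proof.** With $z=x_1+ix_2$, the convolution kernel is $\lambda/[\pi(z-\lambda^2\bar z)]$. This gives holomorphy in the open disc and the value at $0$.

By rotation invariance it remains to work near $\theta=0$. Put $q=\tan\theta$. The Fourier transform in $x_2$ of the kernel of $\cos\theta\,T_\theta$ is $\operatorname{sgn}(x_1)e^{-iq\xi_2x_1}$ for $\xi_2x_1<0$, and zero otherwise. It is a fundamental solution of $\partial_1+iq\xi_2$, and it is continuous in $q$ and bounded by one for $\operatorname{Im}q\ge0$. This proves the uniform bound, the strong continuity and $XT_\theta H=H$. At $q=0$, the Heaviside function of $x_1$ minus this transform is the indicator of $\xi_2>0$, which is (2.1).

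For the last claim, rotate so that $\theta=i\sigma$. The real part of the kernel is then
$$\frac{x_1\sinh\sigma}{2\pi(x_1^2\sinh^2\sigma+x_2^2\cosh^2\sigma)},$$
and its absolute integral in $x_2$ is at most $1/2$. □

Thus $e^{\pm h}$ are bounded, holomorphic in $|\lambda|<1$, and continuous in $|\lambda|\le1$ with values in $L^2(B)$. Since $X(e^hu)=e^hf$, formula (2.1) gives, in $B$ and for real $\theta$,
$$e^hu=T_\theta(e^hf)+K(x\cdot\omega^\perp+i0,\theta),\tag{2.2}$$
where
$$K(p,\theta)=\frac1{2\pi i}\int_B\frac{e^{h(y,\theta)}f(y)}{y\cdot\omega^\perp-p}\,dy=\frac1{2\pi i}\int\frac{g(s,\theta)}{s-p}\,ds.\tag{2.3}$$
Here $g(s,\theta)$ is the integral of $e^hf$ over the line $(s,\theta)$. It equals the exit value of $e^hu$, so $|g|\le C|R_af|$. The map $\theta\mapsto g(\cdot,\theta)$ is continuous into $L^2$. Hence an almost everywhere bound for $g$ on an open set of lines holds there for every $\theta$ and almost every $s$.

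**Lemma 2.** *Let the open set $\Lambda$ contain the line through $x_0$ with direction $\theta_0$. There are a disc $Q$ centred at $x_0$ and an interval $I=(\theta_0-\rho,\theta_0+\rho)$ with the following property. Suppose $\|f\|_\infty\le1$ and $\eta=\|R_af\|_{L^\infty(\Lambda)}\le1$. Then there is a function $\tilde u(\cdot,\theta)$, holomorphic in $|\theta-\theta_0|<\rho$ with values in $W^{1,r}(Q)$ for every $2\le r<\infty$, such that*
$$\|\tilde u(\cdot,\theta)\|_{W^{1,r}(Q)}\le C_r,\qquad \|u-\tilde u\|_{L^2(Q\times I)}\le C\eta^{1/2}.\tag{2.4}$$
*If $\eta=0$, then $u(\cdot,\theta)=\tilde u(\cdot,\theta)$ for every $\theta\in I$. The sets and constants are independent of $f$, and depend on $a$ only through a bound for $\|a\|_\infty$.*

**Proof.** Translating, rotating and enlarging $B$, we assume $x_0=0\in B$ and $\theta_0=0$. Choose $b>0$ so that $\Lambda$ contains the lines with $|p|,|\theta|<8b$. The Taylor coefficients of $K$ at $p=2ib$ are
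$$c_n(\theta)=\frac1{2\pi i}\int_B\frac{e^hf\,dy}{(y\cdot\omega^\perp-2ib)^{n+1}} .$$
On a small closed upper half-disc in $\theta$ we have $|\operatorname{Im}(y\cdot\omega^\perp)|\le b$ for $y\in B$. There $c_n$ is continuous, holomorphic in the interior, and bounded by $Cb^{-n}$.

For real $\theta$, split the last integral in (2.3) into the parts $|s|<8b$ and $|s|\ge8b$. This gives $K=K'+K''$ and $c_n=c_n'+c_n''$, with
$$|c_n'|\le C\eta(2b)^{-n},\qquad |c_n''|\le C(8b)^{-n}.$$
Let $n_0$ be the largest integer with $4^{n_0}\eta\le1$, or $n_0=\infty$ if $\eta=0$. For $n\le n_0$ we have $|c_n|\le C(8b)^{-n}$ on the real diameter. By the two-constants theorem, $|c_n|\le C(6b)^{-n}$ for $n\le n_0$ on a smaller upper half-disc, of radius $3\rho$ independent of $n$.

Shrink $\rho$ and choose a disc $Q'\subset B$ about $0$ so that $|x\cdot\omega^\perp|\le b$ for $x\in Q'$ and $|\theta|\le3\rho$. Define
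$$u^+=e^{-h}\Big(T_\theta(e^hf)+\sum_{n\le n_0}c_n(\theta)(x\cdot\omega^\perp-2ib)^n\Big).$$
The $n$-th term of the sum is $O(2^{-n})$. So $u^+$ is bounded and continuous on the upper half-disc with values in $L^2(Q')$, and holomorphic in its interior. It solves $(X+a)u^+=f$. For real $\theta$, (2.2) and the $L^2$ boundedness of the Cauchy projection, applied to $K'$, give
$$\|u-u^+\|_{L^2(Q')}\le C\big(\eta+\eta(3/2)^{n_0}+(3/8)^{n_0}\big)\le C\eta^{1/2}.\tag{2.5}$$
When $\eta=0$ the difference is zero. The function $u^-(\cdot,\theta)=\overline{u^+(\cdot,\bar\theta)}$ has the same properties on the lower half-disc.

For non-real $\theta$, in the coordinate $\zeta=x_2-qx_1$ we have $X=\cos\theta\,(q-\bar q)\partial_{\bar\zeta}$. The Beurling transform is bounded on $L^r$, so
$$\|\nabla w\|_{L^r}\le C_r|\operatorname{Im}\theta|^{-1}\|Xw\|_{L^r}$$
for compactly supported $w$. Apply this to cutoffs of $u^\pm$, first with $r=2$ and then, after Sobolev embedding, with any $r<\infty$. On a disc $Q\Subset Q'$ we obtain $\|u^\pm\|_{W^{1,r}(Q)}\le C_r|\operatorname{Im}\theta|^{-2}$.

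Put $m(\theta)=(4\rho^2-\theta^2)^2$, whose modulus on $|\theta|=2\rho$ is $16\rho^2|\operatorname{Im}\theta|^2$. Define
$$\tilde u(\cdot,\theta)=\frac1{2\pi i\,m(\theta)}\oint_{|t|=2\rho}\frac{m(t)u^\pm(\cdot,t)}{t-\theta}\,dt,$$
with $u^+$ on the upper arc and $u^-$ on the lower arc. The first bound in (2.4) follows. For $\operatorname{Im}\theta>0$, Cauchy's formula on the two half-discs gives
$$u^+-\tilde u=\frac1{2\pi i\,m(\theta)}\int_{-2\rho}^{2\rho}\frac{m(t)(u^+-u^-)(\cdot,t)}{t-\theta}\,dt .$$
The remaining claims follow from (2.5) and the $L^2$ boundedness of the Cauchy projection. □

In particular, if $R_af=0$ on $\Lambda_V$, then $u$ is continuous on $V\times S^1$ and real analytic in $\theta$. The next lemma turns information about the flux in $V$ into a global conclusion.

**Lemma 3.** *Let $V$ be a disc and $R_af=0$ on $\Lambda_V$. If $u(x,\theta)$ is independent of $\theta$ for all $x$ in a subset of $V$ of positive area, then $f=0$ in $\mathbb R^2$.*

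**Proof.** We may take $V=\{|x|<r\}\subset B$. Since $g=0$ for $|s|<r$, the function $K(\cdot,\theta)$ is holomorphic on the connected set $\mathbb C\setminus\{p\in\mathbb R:|p|\ge r\}$, with local bounds uniform in $\theta$. Hence
$$M_k(x)=\int_0^{2\pi}K(x\cdot\omega^\perp,\theta)e^{-ik\theta}d\theta$$
is real analytic in $V$. On the given subset, $e^hu$ and $T_\theta(e^hf)$ have no negative Fourier modes in $\theta$. By (2.2), for $k<0$ the function $M_k$ vanishes on a set of positive area, and therefore on all of $V$.

Apply $\partial_z^m$ at $x=0$, using $\partial_z(x\cdot\omega^\perp)=e^{-i\theta}/(2i)$. We find that
$$K_j(p)=\int_0^{2\pi} K(p,\theta)e^{-ij\theta}d\theta$$
satisfies $K_j^{(m)}(0)=0$ whenever $m>j$. So $K_j$ is a polynomial. It tends to zero as $p\to i\infty$, and hence $K=0$.

Now (2.2) shows that $u=e^{-h}T_\theta(e^hf)$ has only strictly positive Fourier modes throughout $B$. Since $u$ is real, $u=0$, and so $f=0$. □

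## III. Interior Problem without Prior Information

The opposite flux $v(x,\theta)=u(x,\theta+\pi)$ solves $(-X+a)v=f$. The even and odd parts $u_e=(u+v)/2$ and $u_o=(u-v)/2$ therefore satisfy
$$Xu_e+au_o=0,\qquad Xu_o+au_e=f.\tag{3.1}$$
The first equation does not contain $f$. We will see that on lines with zero data it forces $a$ to be regular wherever $u_o\ne0$.

For $\xi\ne0$ define the angle $\vartheta(\xi)$ by $\xi=|\xi|\,\omega^\perp(\vartheta(\xi))$. Fix $\chi_0\in C_0^\infty(\{|x|<1\})$ equal to one near $0$. Let $N(x_0,\theta_0,\delta,\tau)$ be the $L^2$ norm of the Fourier transform of $\chi_0((x-x_0)/\delta)\,a(x)$ over the sector
$$\tau\le|\xi|\le4\tau,\qquad|\vartheta(\xi)-\theta_0|\le\delta .$$

**Lemma 4.** *In Lemma 2 let $\Lambda$ be two-sided, and form $\tilde u_e,\tilde u_o$ from the approximations of $u$ and $v$. There are a neighbourhood $W$ of $(x_0,\theta_0)$ and constants $c,k_0>0$ such that, for every $0<s<1$,*
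$$N(y,\theta_1,\delta,\tau)\le C_s\,\delta^{-k_0}\big(\tau^{-s}+(\tau\eta)^{1/2}\big)\tag{3.2}$$
*whenever $(y,\theta_1)\in W$, $0<\delta\le c\,|\tilde u_o(y,\theta_1)|^2$ and $\tau\ge1$. The set $W$ and the constants are independent of $f$.*

**Proof.** For $\sigma(x,\theta)=\sum_k\sigma_k(x)e^{ik\theta}$ with compact support in $x$, define
$$\widehat{\operatorname{Op}(\sigma)\phi}\,(\xi)=\int e^{-ix\cdot\xi}\sigma(x,\vartheta(\xi))\phi(x)\,dx .$$
Thus $\operatorname{Op}(\sigma)=\sum_kS^k\sigma_k$, where the Fourier multiplier $S=e^{i\vartheta(D)}$ is unitary on every Sobolev space $H^t$. Fix $\gamma$ with $\max(s,\frac12)<\gamma<1$, and put $[\sigma]=\sum_k(1+|k|)\|\sigma_k\|_{C^\gamma}$. Multiplication by a $C^\gamma$ function is bounded on $H^t$ for $|t|<\gamma$. So $\operatorname{Op}(\sigma)$ has norm at most $C[\sigma]$ on these spaces.

We claim that
$$\|\operatorname{Op}(\sigma)\operatorname{Op}(\sigma')-\operatorname{Op}(\sigma\sigma')\|_{L^2\to H^s}\le C[\sigma][\sigma'].\tag{3.3}$$
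Each of $S^{\pm1}$ is convolution with a Riesz kernel $k$. For $b\in C^\gamma$, the commutator $S^{\pm1}b-bS^{\pm1}$ has kernel $(b(x')-b(x))k(x-x')$. Consider its increment when $x$ is replaced by $x+\nu$.

- The region $|x-x'|\le2|\nu|$ contributes $C\|b\|_{C^\gamma}|\nu|^\gamma$ to the $L^2$ operator norm, by Schur's test.
- Elsewhere the increment is $(b(x)-b(x+\nu))k(x-x')+O(\|b\|_{C^\gamma}|\nu||x-x'|^{\gamma-3})$. The uniform $L^2$ bound for truncated Riesz transforms and Schur's test give the same estimate.

So the commutator maps $L^2$ to $H^s$ with norm at most $C\|b\|_{C^\gamma}$. By telescoping, $S^kb-bS^k$ has norm at most $C|k|\|b\|_{C^\gamma}$. The operator in (3.3) equals $\sum_{j,k}S^j(\sigma_jS^k-S^k\sigma_j)\sigma_k'$, and the claim follows.

Choose $\psi\in C_0^\infty(Q\times I)$ equal to one near the closure of a neighbourhood $W$ of $(x_0,\theta_0)$. By (3.1),
$$X(\psi u_e)=-\psi u_oa+u_eX\psi .$$
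Take the Fourier transform in $x$ and put $\theta=\vartheta(\xi)$. The left side vanishes, so $\operatorname{Op}(\psi u_o)a=\operatorname{Op}(u_eX\psi)1$.

For $H(x,\theta)$ supported in $Q\times I$, the Fourier slice theorem gives
$$\int|\hat H(\xi,\vartheta(\xi))|^2|\xi|^{-1}d\xi\le C\|H\|_{L^2}^2 .$$
Replacing $u_e,u_o$ by $\tilde u_e,\tilde u_o$ and using (2.4), we obtain
$$\operatorname{Op}(\psi\tilde u_o)a=r_1+r_2,\qquad\|r_1\|_{H^1}\le C,\qquad\|r_2\|_{H^{-1/2}}\le C\eta^{1/2},\tag{3.4}$$
where $r_1=\operatorname{Op}(\tilde u_eX\psi)1$. By (2.4) and Sobolev embedding, each $\theta$-derivative of $\tilde u_o$ is bounded in $C^\gamma$ on $\operatorname{supp}\psi$. In particular $[\psi\tilde u_o]\le C$.

Let $\chi_1\in C_0^\infty(-2,2)$ equal one on $[-1,1]$, and set
$$\sigma=\chi_0((x-y)/\delta)\,\chi_1((\theta-\theta_1)/\delta)\,/\,\tilde u_o .$$
The function $\tilde u_o$ is uniformly bounded and Hölder continuous with exponent $1/2$ on $\operatorname{supp}\psi$. So, if $c$ is small, $\psi=1$ and $|\tilde u_o|\ge\delta^{1/2}$ on the support of $\sigma$. Estimating three $\theta$-derivatives in $C^\gamma$ gives $[\sigma]\le C\delta^{-k_0}$ with an absolute exponent $k_0$.

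Apply $\operatorname{Op}(\sigma)$ to (3.4) and use (3.3). Then $\operatorname{Op}(\sigma\tilde u_o)a$ is the sum of a function of $H^s$ norm $O(\delta^{-k_0})$ and one of $H^{-1/2}$ norm $O(\delta^{-k_0}\eta^{1/2})$. On the sector, its Fourier transform is that of $\chi_0((x-y)/\delta)a$. This proves (3.2). □

Recall that $a$ is *$H^s$ at $(x_0,\xi_0)$* if $|\xi|^s\widehat{\chi a}$ is square integrable in some open cone about $\xi_0$, for some $\chi\in C_0^\infty$ with $\chi(x_0)\ne0$. We call $x_0$ a *rough point* of $a$ if there are infinitely many unit vectors $\xi_0$ for which this fails for some $s<1$.

**Theorem 1.** *Let $V$ be open. Suppose that the rough points of $a$ in $V$ at which $a\ne0$ do not form a null set. If $R_af=0$ on $\Lambda_V$, then $f=0$ in $\mathbb R^2$.*

**Proof.** We may assume that $V$ is a disc and $\|f\|_\infty\le1$. Suppose $u_o(x_0,\theta_0)\ne0$. By (3.2) with $\eta=0$, summed over dyadic $\tau$, the function $a$ is $H^s$ at $(x_0,\omega^\perp(\theta_0))$ for every $s<1$. At a rough point, therefore, the analytic function $u_o(x_0,\cdot)$ has infinitely many zeros on the circle, and it vanishes identically.

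Thus the relatively closed set $Z=\{x\in V:u_o(x,\cdot)\equiv0\}$ meets $\{a\neq0\}$ in a set of positive area. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Hence (3.1) gives $u=u_e=f/a$ almost everywhere on $Z\cap\{a\ne0\}$, for each $\theta$. Using a countable dense set of angles and continuity, we see that $u(x,\cdot)$ is constant for almost every $x$ in this set. Lemma 3 completes the proof. □

For stability we need a quantitative hypothesis. We call $a$ *uniformly rough* on a closed disc $\Omega$ if there are $s\in(0,1)$, $k>0$ and $\delta_0\in(0,1)$ such that
$$N(x,\theta,\delta,\tau)\ge\tau^{-s}\quad\text{for all }x\in\Omega,\ \theta\in\mathbb R,\ \delta\le\delta_0,\ \tau\ge\delta^{-k}.\tag{3.5}$$

**Theorem 2.** *Let $a$ be uniformly rough on $\Omega$. Let $\Lambda$ be two-sided, let $O$ be the union of its lines, and let $\phi\in C_0^\infty(O)$. There are $C>0$ and $\kappa\in(0,1)$ such that*
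$$\|\phi f\|_{H^{-1}}\le C\,\|R_af\|_{L^\infty(\Lambda)}^{\kappa}\,\|f\|_\infty^{1-\kappa}\tag{3.6}$$
*for every $f$ supported in $\Omega$. If $\Lambda=\Lambda_V$ for a nonempty open set $V$, then $O=\mathbb R^2$, and $\phi f$ can be replaced by $f$.*

**Proof.** Normalize $\|f\|_\infty=1$. We may assume $\eta=\|R_af\|_{L^\infty(\Lambda)}\le1$. In Lemma 4 take $(y,\theta_1)\in W$ with $y\in\Omega$ and $m=|\tilde u_o(y,\theta_1)|>0$. Put $\delta=cm^2$, decreasing $c$ so that $\delta\le\delta_0$. Fix $s'\in(s,1)$ and put
$$k_1=\max\{k,\,k_0/(s'-s)\},\qquad\tau=C_1\delta^{-k_1}.$$
Use (3.2) with exponent $s'$. For large $C_1$, its first term is at most $\tau^{-s}/2$. Comparison with (3.5) gives
$$1\le C\delta^{-k_0}\tau^{s+1/2}\eta^{1/2}.$$
Hence $m\le C\eta^\kappa$ for a fixed $\kappa\in(0,\frac12]$.

Let $J\times I'\subset\Lambda$ be a closed rectangle. By compactness and (2.4), $u_o$ has $L^2$ norm $O(\eta^\kappa)$ on
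$$\{(x,\theta):x\in\Omega,\ \theta\in I',\ x\cdot\omega^\perp\in J\}.$$
Where one of these lines enters $\Omega$, we have $u=0$, and $v$ is a bounded multiple of the datum on the reverse line. So $u_e=O(\eta)$ there. Integrating $Xu_e=-au_o$ shows that $u_e$, and hence $u$, has $L^2$ norm $O(\eta^\kappa)$ on the same set. Outside $\Omega$ we have $u=O(\eta)$ on these lines.

By a partition of unity we may assume $x\cdot\omega^\perp\in J$ for all $x\in\operatorname{supp}\phi$ and $\theta\in I'$. Then for $w\in H^1$,
$$|I'|\,\Big|\int f\phi w\,dx\Big|=\Big|\int_{I'}\!\int u\,(a-X)(\phi w)\,dx\,d\theta\Big|\le C\eta^\kappa\|w\|_{H^1}.$$
This is (3.6). □

**Remark 1.** Let $\mu>0$, $\varepsilon\ne0$ and $n_j=\lceil2^{j/4}\rceil$. Suppose that near $\Omega$
$$a(x)=\mu+\varepsilon\sum_{j\ge1}2^{-j/2}\sum_{l=1}^{n_j}\cos\big(2^j\,x\cdot\omega(\pi l/n_j)\big).$$
The series converges uniformly. For small $\delta$ and $\tau\ge\delta^{-8}$, each sector contains a ball of radius $1/\delta$ about one of its frequencies. All other frequencies are at distance at least $c\tau^{3/4}$ and contribute negligibly on that ball. So $N\ge c\delta\tau^{-1/2}\ge\tau^{-3/4}$. Theorem 2 therefore applies to arbitrarily small continuous perturbations of uniform attenuation.

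For smooth $a$, estimate (3.6) fails as soon as some line through an interior point of $\Omega$ with $\phi\ne0$ lies outside $\overline\Lambda$. Indeed, a localized wave of frequency $\tau$ conormal to that line has data $O(\tau^{-\infty})$. Uniqueness, however, remains the typical situation. Below, real functions in $C^\infty(\overline B)$ are extended by zero.

**Theorem 3.** *There is a dense $G_\delta$ subset $\mathcal G$ of $C^\infty(\overline B)$ with the following property. If $a\in\mathcal G$, $f\in L^\infty(B)$, and $R_af=0$ on a two-sided set $\Lambda$, then $f=0$ on the union of the lines of $\Lambda$. In particular, for every nonempty open $V$, the data on $\Lambda_V$ determine $f$ everywhere.*

**Proof.** Consider the following countably many choices:

- an open rectangle $J\times I$ of lines with rational corners;
- a rational $\theta_0\in I$;
- a function $\chi$ from a fixed countable subset of $C_0^\infty(\Sigma)$ that is dense in $L^2(\Sigma)$, where $\Sigma=\{x\in B:x\cdot\omega^\perp(\theta_0)\in J\}$;
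- an integer $n\ge1$.

For each choice, let $\mathcal E$ be the set of $a$ for which some $f$ with $\|f\|_\infty\le1$ has zero data on $J\times I$ and on its reverse, and satisfies
$$\Big|\int\chi(x)\,u_o(x,\theta_0)\,dx\Big|\ge1/n.\tag{3.7}$$
The weights in (1.1) depend continuously on $a$ in the uniform norm. By weak-$*$ compactness of the unit ball of $L^\infty(B)$, the set $\mathcal E$ is closed. We show that it has empty interior.

Rotate so that $\theta_0=0$. Every neighbourhood of a given $a_0$ contains, for some integer $M\ge1$ and all large $\tau$, the function
$$a=a_0+\varepsilon\cos(\tau x_2),\qquad\varepsilon=\tau^{-M}.$$
Let $f$ be any source with $\|f\|_\infty\le1$ and zero data for this $a$. By Lemma 2, each $u_k=\partial_\theta^ku(\cdot,0)$ is bounded in $H^1$ near $\operatorname{supp}\chi$, uniformly in $\tau$ and $f$.

Differentiating $(X+a)u=f$ in $\theta$ removes $f$. By induction, $\partial_2u_k$ is a linear combination, with constant coefficients, of the functions $\partial_1u_j$ and $au_j$ with $j\le k+1$. For a smooth $\psi$ supported in $\operatorname{supp}\chi$, integration by parts therefore gives
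$$\int u_k\psi e^{-i\tau x_2}dx=\tau^{-1}\sum_{j\le k+1}\int u_j\psi_je^{-i\tau x_2}dx+O(\varepsilon/\tau).$$
The functions $\psi_j$ are smooth, supported in $\operatorname{supp}\chi$, and depend only on $\psi$, $k$ and $a_0$. After $M+1$ iterations, the left side is seen to be $O(\varepsilon/\tau)$. The same argument applies to $v$.

Now test $\partial_1u_e+a_0u_o+\varepsilon\cos(\tau x_2)u_o=0$ against $\chi e^{-i\tau x_2}$. The first two terms contribute $O(\varepsilon/\tau)$, so
$$\int\chi\,u_o\,(1+e^{-2i\tau x_2})\,dx=O(1/\tau).$$
The oscillating part is $O(1/\tau)$ by the $H^1$ bound. Hence (3.7) fails for large $\tau$, uniformly in $f$, and $a\notin\mathcal E$.

Let $\mathcal G$ be the complement of the union of the sets $\mathcal E$. By Baire's theorem it is a dense $G_\delta$. Let $a\in\mathcal G$, $R_af=0$ on $\Lambda$, and $J\times I\subset\Lambda$. Then $u_o(\cdot,\theta_0)=0$ on $\Sigma$. By (3.1), $u=u_e$ is constant on almost every chord of $\Sigma$ with direction $\theta_0$. It is zero where the chord enters $B$. Thus $u(\cdot,\theta_0)=0$, and $f=0$ on $\Sigma$. These sets $\Sigma$ cover the part of $B$ that lies on lines of $\Lambda$. □

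## IV. Interior Problem with a Known Subregion

We now allow an arbitrary bounded attenuation and assume that the source is known on a disc $U$. By linearity we take $f=0$ on $U$.

We use the following standard criterion [16]. A pair $(x_0,\xi_0)$ lies outside the analytic wave front set of $a$ if
$$\int\chi(x)a(x)\,e^{-\tau[\,i\xi\cdot(x-y)+|x-y|^2/2\,]}dx=O(e^{-c\tau})\tag{4.1}$$
uniformly for $(y,\xi)$ near $(x_0,\xi_0)$, where $c>0$ and $\chi\in C_0^\infty$ equals one near $x_0$. If this holds for every unit vector $\xi_0$, then $a$ is real analytic near $x_0$.

**Lemma 5.** *Let $x_0$ be an interior point of a segment $[x_-,x_+]$ with direction $\theta_0$. Let $L(x,\theta)$ be a bounded solution of $XL=a$ near $[x_-,x_+]\times\{\theta_0\}$. Suppose that near $(x_\pm,\theta_0)$ it has bounded extensions that are holomorphic in $\theta$. Then (4.1) holds with $\xi_0=\omega^\perp(\theta_0)$.*

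**Proof.** Choose $\chi$ supported in a thin neighbourhood of the segment, so that each point of $\operatorname{supp}\nabla\chi$ is either close to $x_\pm$ or at least a fixed distance from the line. Write
$$P=(x-y)\cdot\omega^\perp,\quad t=(x-y)\cdot\omega,\quad\alpha=\xi\cdot\omega^\perp,\quad\beta=\xi\cdot\omega .$$
By Fourier inversion in polar coordinates, the exponential in (4.1) equals
$$\frac\tau{2\pi}\int_0^{2\pi}\!\!\int_0^\infty e^{-\tau[\,irP+((r-\alpha)^2+\beta^2)/2\,]}\,r\,dr\,d\theta .$$
Fix a small $\rho>0$, and then take $(y,\xi)$ sufficiently close to $(x_0,\xi_0)$. With an exponentially small error we can restrict $\theta$ to $|\theta-\theta_0|\le\rho$ and extend $r$ to $\mathbb R$. The result is $\int_{\theta_0-\rho}^{\theta_0+\rho}\Phi\,d\theta$, where
$$\Phi=(\tau/2\pi)^{1/2}(\alpha-iP)e^{-\tau E},\qquad E=i\alpha P+(P^2+\beta^2)/2 .$$
Since $X\Phi=0$, the integral in (4.1) equals $-\iint(X\chi)L\Phi\,d\theta\,dx+O(e^{-c\tau})$.

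Away from the line, $|P|$ is bounded below, so $\Phi$ is exponentially small. Near $x_\pm$ we deform the $\theta$-contour. For real $\theta$ and small real $\sigma$,
$$\operatorname{Re}E(\theta+i\sigma)=\operatorname{Re}E(\theta)+\sigma(\alpha t+\beta P)+O(\sigma^2).$$
Here $\alpha t+\beta P$ has a fixed sign and is bounded away from zero. Also $\operatorname{Re}E\ge0$ on the real interval, and $\operatorname{Re}E\ge\beta^2/2\ge c$ at its endpoints. Replace the interval by the other three sides of a thin rectangle, on the side given by the sign of $t$. On this contour $\operatorname{Re}E\ge c'>0$, which proves (4.1). □

**Theorem 4.** *Let $U$ be a disc. Suppose that $f=0$ on $U$ and $R_af=0$ on $\Lambda_U$, but that $f$ is not identically zero. Then $a$ is real analytic in $U$ outside a locally finite union of straight lines.*

**Proof.** In $U$ we have $Xu=-au$ and $Xv=av$. So $\Pi=uv$ depends only on the line, and is a function on the connected set $\Lambda_U$.

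Parametrize the lines near a given one by their intersections with two short parallel transversals in $U$. Varying one parameter rotates the line about a point of $U$. By Lemma 2, $\Pi$ extends holomorphically in each parameter separately, with a uniform radius and bound. Such a function is jointly real analytic [5].

If $\Pi\equiv0$, analyticity in $\theta$ gives $u(x,\cdot)\equiv0$ for all $x\in U$, and Lemma 3 gives $f=0$. Hence $\Pi\not\equiv0$.

A square-free analytic germ in two variables has at most an isolated singular point on its zero set. So there is a closed discrete set $\mathcal S\subset\Lambda_U$ with the following property. Near each zero of $\Pi$ outside $\mathcal S$, the function $\Pi$ is a nonvanishing factor times a power of a real analytic function $d(p,\theta)$ with nonzero gradient. Only finitely many lines of $\mathcal S$ meet a given compact subset of $U$.

Let $x_0\in U$ lie on no line of $\mathcal S$, and let $\ell_0$ be the line through $x_0$ with an arbitrary direction $\theta_0$. It suffices to construct the function $L$ of Lemma 5. If $\Pi(\ell_0)\ne0$, take $L=-\log|u|$.

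Suppose $\Pi(\ell_0)=0$. The derivative
$$\partial_\theta[d(x\cdot\omega^\perp,\theta)]=d_\theta-(x\cdot\omega)\,d_p$$
vanishes at no more than one point of $\ell_0$. Choose $x_\pm\in\ell_0\cap U$, on opposite sides of $x_0$, where it is nonzero. For $x$ near $x_\pm$, the function $\theta\mapsto d(x\cdot\omega^\perp,\theta)$ has exactly one complex zero near $\theta_0$, and that zero is simple. Since $uv=\Pi$, the function $u(x,\cdot)$ has no other zero there. By Rouché's theorem its order of vanishing $m_\pm\ge0$ is independent of $x$. Thus $u/d^{m_\pm}$ is continuous, holomorphic in $\theta$, and nonzero near $(x_\pm,\theta_0)$.

Along a real line in $U$, the flux changes only by a factor $\exp(-\int a)$, which is bounded above and below. It follows that $m_+=m_-=m$, and that $|u/d^m|$ is bounded above and below near $[x_-,x_+]\times\{\theta_0\}$, off the null set $d=0$. Then $L=-\log|u/d^m|$ satisfies the hypotheses of Lemma 5. Since $\theta_0$ was arbitrary, $a$ is analytic near $x_0$. □

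**Corollary 1.** *The values of $f$ on a disc $U$, together with $R_af$ on $\Lambda_U$, determine $f$ in $\mathbb R^2$ in each of the following cases:*

*(i) $a$ jumps across a $C^2$ arc in $U$ with nonzero curvature;*

*(ii) $a$ takes finitely many values in $U$ and is not almost everywhere constant there.*

**Proof.** Case (i) is immediate from Theorem 4.

In case (ii), suppose that uniqueness fails. By Theorem 4, $a$ is constant on each cell of a locally finite arrangement of lines. Two adjacent cells have different values. So, in suitable local coordinates, $a=\mu_\pm$ for $\pm x_2>0$, with $\mu_+\ne\mu_-$.

On each side, $w^\pm=e^{\mu_\pm x\cdot\omega}u$ solves $Xw^\pm=0$. Expand $w^\pm=\sum_kw_k^\pm(x)q^k$ in $q=\tan\theta$. Then $\partial_1w_0^\pm=0$ and $\partial_1w_k^\pm=-\partial_2w_{k-1}^\pm$, so $\partial_1^{k+1}w_k^\pm=0$. By continuity, $w_k^\pm(x_1,0)$ is a polynomial.

If $u$ had a lowest nonzero term $q^m\varphi(x_1)$ on the edge $x_2=0$, both $e^{\mu_+x_1}\varphi$ and $e^{\mu_-x_1}\varphi$ would be nonzero polynomials. This is impossible, so $u$ vanishes on the edge in all directions. Then $\Pi$ vanishes on an open set of lines, contrary to $\Pi\not\equiv0$. □

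We now show that some condition on $a$ is necessary, even for uniqueness inside the region of interest.

**Theorem 5.** *Let $0<r_0<r_1<R$ and $B=\{|x|<R\}$. There are a strictly positive radial $a\in C^\infty(\overline B)$ and an infinite-dimensional space of radial functions $f\in C_0^\infty(B)$ such that*
$$f(x)=0\ \text{ for }|x|\le r_0,\qquad R_af(p,\theta)=0\ \text{ for }|p|\le r_1\text{ and all }\theta.$$
*The support of every nonzero $f$ in this space contains the circle $|x|=r_0$.*

**Proof.** Rescale so that $r_0=1$. For $a=A(|x|^2)$ and $f=F(|x|^2)$, put
$$b(t,z)=\frac12\int_z^t\frac{A(s)\,ds}{\sqrt{s-z}},\qquad \mathcal AF(z)=\int_z^{R^2}\frac{\cosh b(t,z)}{\sqrt{t-z}}\,F(t)\,dt.\tag{4.2}$$
By symmetry about the midpoint of a chord,
$$R_af(p,\theta)=e^{-b(R^2,p^2)}\,\mathcal AF(p^2).$$
If $A$ is smooth, then $b$ is $\sqrt{t-z}$ times a smooth function. So $\cosh b$ is smooth and equals one on the diagonal. Abel inversion turns $\mathcal AF=G$ into a Volterra equation of the second kind with smooth kernel [7]. Consequently, for $G\in C_0^\infty(0,R^2)$ there is exactly one bounded solution on $[0,R^2]$. It is smooth and vanishes near $R^2$.

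*The attenuation.* Choose a smooth nondecreasing function $\beta$ that is zero for $t\le1$, positive for $t>1$, and equal to $\pi/2$ on an open interval $J\subset(r_1^2,R^2)$. For an integer $n\ge1$ and a number $L>0$, put $A=A_0+A_1$, where
$$A_0(s)=\frac2\pi\int_{-\infty}^s\frac{\beta'(t)\,dt}{\sqrt{s-t}},\qquad A_1(s)=\frac n{\sqrt{s+L^2}}.\tag{4.3}$$
The function $A_0$ is smooth, zero for $s\le1$, and positive for $s>1$. Abel's formula gives
$$\frac12\int_1^\zeta\frac{A_0(s)\,ds}{\sqrt{\zeta-s}}=\beta(\zeta),\qquad\zeta\ge1.\tag{4.4}$$
Write $b=b_0+b_1$ accordingly. Direct integration gives
$$e^{\pm b_1(t,z)}=(z+L^2)^{-n/2}\big(\sqrt{t+L^2}\pm\sqrt{t-z}\,\big)^n.\tag{4.5}$$

*The sources.* For real $G\in C_0^\infty(J)$, solve $\mathcal AF_G=G$. Let $F$ equal $F_G$ on $[1,R^2]$ and zero elsewhere. Then $\mathcal AF=G$ on $[1,R^2]$. We show that finitely many linear conditions on $G$ ensure $\mathcal AF=0$ on $[0,1)$.

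For $z\in\mathbb C\setminus[1,\infty)$ define, with principal square roots,
$$\Psi(z)=\sum_\pm\int_1^{R^2}\big(\sqrt{t+L^2}\pm\sqrt{t-z}\,\big)^n\exp\Big(\pm\frac12\int_1^t\frac{A_0(s)\,ds}{\sqrt{s-z}}\Big)\frac{F(t)\,dt}{\sqrt{t-z}} .$$
This function is holomorphic, real for $z<1$, and $O(|z|^{(n-1)/2})$ at infinity. It is continuous up to each side of the cut, because the functions $|t-z|^{-1/2}$ are uniformly integrable. By (4.5),
$$\Psi(z)=2(z+L^2)^{n/2}\mathcal AF(z),\qquad0\le z<1.\tag{4.6}$$

Let $z\to\zeta+i0$ with $\zeta>1$. For $t<\zeta$, the root $\sqrt{t-z}$ and the exponents are purely imaginary. The two factors multiplying $F(t)/\sqrt{t-z}$ are then complex conjugates, so this range of $t$ contributes a purely imaginary number.

For $t>\zeta$, the exponents are $\pm(b_0(t,\zeta)+i\beta(\zeta))$ by (4.4). The two factors add up to $2(\zeta+L^2)^{n/2}\cosh(b(t,\zeta)+i\beta(\zeta))$. Hence
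$$\operatorname{Re}\Psi(\zeta+i0)=2(\zeta+L^2)^{n/2}\cos\beta(\zeta)\;G(\zeta)=0,\tag{4.7}$$
since $\beta=\pi/2$ on the support of $G$.

It follows that $\sqrt{1-z}\,\Psi(z)$ has real boundary values on the whole real axis. By Schwarz reflection it is entire, and by its growth it is a polynomial of degree at most $n/2$. This polynomial depends linearly on $G$. It therefore vanishes for $G$ in a subspace of $C_0^\infty(J)$ of finite codimension.

For such $G$, (4.6) shows that $\mathcal AF=G$ on all of $[0,R^2]$. By uniqueness $F=F_G$, so $F$ is smooth. Thus $f=F(|x|^2)$ belongs to $C_0^\infty(B)$ and vanishes for $|x|\le1$, and its data vanish unless $p^2\in J$. The map $G\mapsto f$ is linear and injective.

Finally, suppose that the support of $f$ does not contain the unit circle. Being radial, $f$ then vanishes on a disc $\{|x|<r\}$ with $1<r<r_1$. The attenuation fails to be analytic at every point of the unit circle, so Theorem 4 gives $f=0$. □

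**Remark 2.** Adding a large constant on $B$ produces two positive sources that agree on the known subregion and have the same truncated data, but differ inside the region of interest.

The attenuation can also be nearly uniform. With $L=n/\mu$, the term $A_1$ tends uniformly on $[0,R^2]$ to any prescribed $\mu>0$ as $n\to\infty$. Replacing $\beta(t)$ by $\beta(1+(t-1)/M)$ multiplies $\sup A_0$ by $M^{-1/2}$. So, for fixed $r_0,r_1$ and large $R$, we can arrange $|a-\mu|\le C/R$ on $B$.

## V. Conclusion and Discussions

The interior problem behaves very differently once the attenuation is non-uniform. For rough or generic smooth attenuation, the lines through an arbitrarily small disc determine the entire source. For uniformly rough attenuation they do so with Hölder stability, which smooth attenuation cannot provide. The mechanism is that the two opposite fluxes must agree wherever the attenuation has fine structure.

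The known-subregion theorem for uniform attenuation does not extend to all smooth positive attenuations. The obstruction in Theorem 5 is the factor $\cos\beta$ in (4.7), which arises from continuing the cosh weight to imaginary arguments. By Theorem 4 and Corollary 1, no such obstruction survives if the known subregion straddles a curved tissue boundary.

Three questions remain open. First, our positive results use both orientations of each line, so they do not cover the 180° acquisition considered in [21]; the counterexample does apply to it. Second, the exponent in (3.6) is small, and we have neither optimized it nor derived a numerical method. Third, we have not decided whether a known subregion on which $a$ is exactly a nonzero constant suffices when $a$ is arbitrary elsewhere.
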